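\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hull}{\mathcal{C}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bt}{\widetilde{\beta}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\allowdisplaybreaks

\title{How stable is the Lasso?\\ Sharp $L^q$ stability exponents and the bias of the Leave-one-Out}
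\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celisse and Guedj proved that Ridge regression is $L^q$ stable at rate $1/n$ for every $q$. They deduced exponential bounds for the Leave-one-Out and proposed to treat other algorithms in the same way. We determine how far this can go for the Lasso. With bounded data, polynomial dimension and a fixed penalty, its worst-case $L^q$ stability is $n^{-(q+1)/(3q)}$ for $1\le q\le 2$ and $n^{-1/q}$ for $q\ge2$, up to a factor $n^{o(1)}$. We also obtain the dependence on the penalty. In particular, the hypothesis stability of the Lasso and the bias of its Leave-one-Out estimator both have worst-case exponent $2/3$, and the consistency criterion of Celisse and Guedj fails for every $q\ge2$. The lower bound holds however ties between minimisers are broken. The upper bound needs no sparsity, noise or eigenvalue condition.
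\end{abstract}

\section{Introduction}

Ridge regression and the Lasso \citep{T96} are the two standard penalised least squares methods, and both are routinely assessed by cross-validation. The classical way to justify the Leave-one-Out (LoO) estimator is to show that the algorithm is stable, meaning that deleting one observation changes its loss very little \citep{RW78,DW79,BE02}.

\citet{CG16} measure this change in $L^q$ norm. Their moment inequality yields consistency of the LoO when the $L^q$ stability is $o(n^{-1/2})$ for some $q\ge2$, and exponential bounds when it is controlled for all $q$. They establish the rate $1/n$ for Ridge regression and ask which other algorithms are covered. The passage from stability to generalisation has since been refined for $L^q$ stability \citep{AS19,YL23} and settled up to constants for uniform stability \citep{NN26,D26}. All these results take the stability of the algorithm as an input.

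For the Lasso this input has been missing. The closest lower bound is due to \citet{XCM10,XCM12}, who show that its uniform stability does not tend to zero. Their argument concerns a worst-case sample and test point, so it gives no rate for random data and finite $q$. Positive results for the LoO, such as those of \citet{HM14} and \citet{ZARM24}, rely on a nondegenerate design. We know of no earlier determination of the worst-case $L^q$ stability of the Lasso for any finite $q$.

\paragraph{Main contributions.}
We construct distributions on which deleting an observation switches the predictions of the Lasso at many unobserved points at once (Theorem~\ref{thm.lower}). We then prove that no bounded distribution is substantially worse (Theorem~\ref{thm.upper}). For a fixed penalty the rates are as follows, up to $n^{o(1)}$ in the second row.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $q=1$ & $1\le q\le2$ & $q\ge2$\\
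\midrule
Ridge, $|X|_2\le1$ \citep{CG16} & $n^{-1}$ & $n^{-1}$ & $n^{-1}$\\
Lasso, $|X|_\infty\le1$ (this paper) & $n^{-2/3}$ & $n^{-(q+1)/(3q)}$ & $n^{-1/q}$\\
\bottomrule
\end{tabular}
\end{center}
So the Lasso is hypothesis stable under every bounded distribution, but its higher moments are too large for the strategy of \citet{CG16}. At $q=1$, standard empirical process arguments give only $n^{-1/2}$. The exponent $2/3$ comes from a new anti-concentration result: bounded functions that nearly tie for the largest empirical mean must lie close to a subspace of small dimension (Proposition~\ref{prop.ties}).

Section~\ref{sec.results} states the results and their consequences for the LoO. Section~\ref{sec.lower} contains the construction and Section~\ref{sec.upper} the matching upper bound. Section~\ref{sec.persp} lists what remains open, and Appendix~\ref{sec.app} collects standard estimates.

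\section{Stability of the Lasso}\label{sec.results}

\subsection{Framework and notation}

Let $\D=(Z_1,\dots,Z_n)$ be a sample of independent variables $Z_i=(X_i,Y_i)\in\R^d\times\R$ with law $P$, and let $Z=(X,Y)\sim P$ be independent of $\D$. We write $\tau_j(\D)$ for the sample without $Z_j$.

\subparagraph{Assumption.}
We bound the covariates in the norm dual to the penalty, as \citet{CG16} do for Ridge:
\begin{equation}\label{Bd}
|X|_\infty\le1\quad\text{and}\quad|Y|\le1\qquad\text{almost surely.}\tag{\textbf{Bd}}
\end{equation}
Every supremum over $P$ runs over the distributions on $\R^d\times\R$ that satisfy \eqref{Bd}.

Put $f_\beta(x)=\langle\beta,x\rangle$ and $\ell_\beta(x,y)=(y-f_\beta(x))^2$. On a sample of size $k$, the Lasso with penalty $\lambda\in(0,1]$ returns
\[
\A_\lambda(Z_1,\dots,Z_k)\in\underset{\beta\in\R^d}{\arg\min}\Big\{\frac1k\sum_{i=1}^k\ell_\beta(Z_i)+\lambda|\beta|_1\Big\}.
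\]
A \emph{version} of the Lasso is any measurable choice of minimiser that ignores the order of the sample. Comparison with $\beta=0$ shows that every minimiser satisfies
\[
|\beta|_1\le B:=1/\lambda,\qquad 0\le\ell_\beta\le4B^2 .
\]
The prediction error is $\L_P(\beta)=\E[\ell_\beta(Z)]$. The LoO estimator and the $L^q$ stability \citep[Definition~1]{CG16} are
\[
\Rh_1=\frac1n\sum_{j=1}^n\ell_{\A_\lambda(\tau_j(\D))}(Z_j),\qquad
\S_q(\A_\lambda,n)=\norm{V}_q,\quad\text{where } V=\ell_{\A_\lambda(\D)}(Z)-\ell_{\A_\lambda(\tau_n(\D))}(Z).
\]
The bias of the LoO is $\mathrm{Bias}(\A_\lambda,n)=\big|\E[\Rh_1-\L_P(\A_\lambda(\D))]\big|$. It equals $|\E V|$, so it is at most $\S_1(\A_\lambda,n)$.

\subsection{The worst-case $L^q$ stability}

The rates are governed by
\[
m_\star=\min\{n\lambda^2,\ n^{2/3}\}.
\]

\begin{thm}[Lower bound]\label{thm.lower}
There are numerical constants $c>0$ and $n_0$ with the following property. Let $d\ge n\ge n_0$ and $\sqrt{(\log n)/n}\le\lambda\le1/100$. Then, for every version of the Lasso and every $q\ge1$,
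\[
\sup_P\S_q(\A_\lambda,n)\ge\frac{c}{\lambda^2n^{1/q}}\Big(\frac{m_\star}{\log n}\Big)^{(\frac1q-\frac12)_+},
\qquad
\sup_P\mathrm{Bias}(\A_\lambda,n)\ge\frac{c}{\lambda^2n}\sqrt{\frac{m_\star}{\log n}} .
\]
\end{thm}

\begin{thm}[Upper bound]\label{thm.upper}
Fix $a\ge1$ and $\delta>0$. Let $n\ge n_0(a,\delta)$, $d\le n^a$ and $n^{-1/2}\le\lambda\le1$. Then, for every version of the Lasso and every $q\ge1$,
\[
\sup_P\S_q(\A_\lambda,n)\le\frac{n^{\delta}}{\lambda^2n^{1/q}}\;m_\star^{(\frac1q-\frac12)_+}.
\]
\end{thm}

The two bounds agree up to $n^{o(1)}$, uniformly in $q$ and $\lambda$. They show one change of regime at $q=2$ and another at $\lambda=n^{-1/6}$.

\subsection{Consequences for the Leave-one-Out}

The moment bound of \citet[Theorem~2]{CG16} contains a term of order $\sqrt{qn}\,\S_q$, for $q\ge2$. By Theorem~\ref{thm.lower}, its worst-case value for the Lasso is at least $c\lambda^{-2}n^{1/2-1/q}$, which never tends to zero.

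Removing the factor $\sqrt{qn}$ would not restore exponential tails. Indeed, apply Markov's inequality at a level $t\le c\lambda^{-2}$ to any $L^q$ bound that is at least $\sup_P\S_q$. The resulting bound on the failure probability is at least $(c\lambda^{-2}n^{-1/q}/t)^q\ge1/n$, for every $q$.

The next result concerns the LoO estimator itself.

\begin{cor}\label{cor.loo}
Fix $a\ge1$, and let $n\le d\le n^a$ and $\sqrt{(\log n)/n}\le\lambda\le1/100$. For every version of the Lasso, as $n\to\infty$,
\begin{enumerate}
\item[(i)] $\displaystyle\sup_P\mathrm{Bias}(\A_\lambda,n)=n^{o(1)}\min\Big\{\frac1{\lambda^2n^{2/3}},\ \frac1{\lambda\sqrt n}\Big\}$;
\item[(ii)] $\displaystyle\sup_P\E\big|\Rh_1-\L_P(\A_\lambda(\D))\big|=O\Big(\lambda^{-2}\sqrt{(\log n)/n}\Big)$.
\end{enumerate}
\end{cor}

Claim (i) follows from the two theorems. At a fixed penalty it should be compared with the $O(1/n)$ bias for Ridge \citep[Corollary~1]{CG16}. At the usual scale $\lambda=\sqrt{(\log n)/n}$, Theorem~\ref{thm.lower} gives a bias as large as $c/\log n$.

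Claim (ii) is elementary and is proved at the end of Section~\ref{sec.upper}. It shows that, at a fixed penalty, the LoO is consistent although the stability criterion fails.

\section{Constructing an unstable distribution}\label{sec.lower}

The construction has three parts. First, one frequent observation offsets the penalty, so that the Lasso becomes a nonnegative least squares problem with a prescribed total mass. Second, this total mass reveals whether the sample has $n$ or $n-1$ points, and a block of variables reads it. Third, the result of this reading moves the predictions at the unobserved ones among $m$ rare points. A Hadamard matrix makes each move of order $B/\sqrt m$, at a total $\ell_1$ cost of order $B$.

Reductions between the Lasso and least squares over a simplex appear in \citet{J14}. \citet{MY12} use features of very different scales to make the Lasso path oscillate, for a fixed sample.

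\subsection{The distribution}

Put $H=B/100\ge1$. Let $m\ge1$ be a power of $4$ such that
\begin{equation}\label{eq.m}
m\log n\le\min\{n\lambda^2,\ n^{2/3}/16\}.
\end{equation}
Let $U$ be the $m\times m$ tensor power of $\frac12J_4-I_4$, where $J_4$ is the all-ones matrix. It is symmetric and orthogonal, with entries $\pm m^{-1/2}$. The Walsh vectors $s_1,\dots,s_m\in\{-1,1\}^m$ are orthogonal and satisfy $Us_j=\pm s_j$.

For $k\in\{n-1,n\}$, define
\[
\T_k=\Big\{1-\frac{k}{8j}:\ j\in\mathbb N,\ 0.4\le\frac jk\le0.6\Big\}\subset\Big[\frac{11}{16},1\Big],\qquad\T=\T_{n-1}\cup\T_n .
\]
Since $n$ and $n-1$ are coprime, $\T_n$ and $\T_{n-1}$ are disjoint. Fix $M$ such that $M(t-t')^2>H$ for all distinct $t,t'\in\T$.

Split the coefficient vector as
\[
\beta=(w,b^+,b^-,u,u',\pi)\in\R\times(\R^m)^4\times\R^{\T}.
\]
For large $n$ this uses at most $n$ coordinates. Any further covariates are set to zero, so their coefficients vanish and we ignore them. For $\zeta\in\{-1,1\}$, consider the following linear functions of $\beta$:
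\[
\sigma=4\lambda\sum_l\beta_l,\qquad y=U(b^+-b^-)-u,\qquad\Gamma_\zeta=M\sum_{t\in\T}t^2\pi_t-\zeta\sum_{i=1}^mu_i .
\]
Consider also the $m+2$ linear equations
\begin{equation}\label{eq.constraints}
\sum_{t\in\T}\pi_t=1,\qquad\sum_{t\in\T}t\pi_t=\sigma,\qquad u_i+u_i'=\frac Hm\sum_{t\in\T_n}\pi_t\quad(1\le i\le m).
\end{equation}

The distribution $P_{\zeta,\epsilon}$ has finitely many atoms $(X,Y)$. We specify $X$ through the linear form $\beta\mapsto\langle\beta,X\rangle$.
\begin{center}
\begin{tabular}{llcc}
\toprule
atom & $\langle\beta,X\rangle$ & $Y$ & mass\\
\midrule
budget & $\sigma-\epsilon\Gamma_\zeta$ & $1$ & $1/2$\\
anchor & $w/H$ & $1$ & $1/8$\\
link $j$, for $1\le j\le m$ & $\langle s_j,y\rangle$ & $0$ & $1/(8m)$\\
rare $i$, for $1\le i\le m$ & $w+\sqrt m\,(y_i+u_i)$ & $0$ & $1/n$\\
\bottomrule
\end{tabular}
\end{center}
The remaining mass $1/4-m/n$ is shared equally by $m+2$ \emph{equation atoms}. Each of them is one equation of \eqref{eq.constraints}, written as $\langle\beta,X\rangle=Y$ and rescaled to satisfy \eqref{Bd}. Because $Us_j=\pm s_j$ and $y+u=U(b^+-b^-)$, the link and rare atoms have coordinates in $\{-1,0,1\}$. Hence \eqref{Bd} holds for small $\epsilon>0$.

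For a sample of size $k\in\{n-1,n\}$, let $\hat p$ be the frequency of the budget atom. Let $N_0$, $M_j$ and $N_i$ count the anchor, link $j$ and rare atom $i$. Call the sample \emph{regular} if every equation atom occurs and
\[
0.4\le\hat p\le0.6,\qquad N_0\ge\frac n{16},\qquad\min_jM_j\ge\frac n{16m},\qquad\max_{i\ge1}N_i\le\log n .
\]
For large $n$, a sample is regular with probability at least $1-n^{-2}$. This follows from Chernoff's inequality and from $\P(N_i\ge l)\le1/l!$.

\subsection{The solutions of the Lasso}

Two lemmas describe the minimisers on a regular sample. The anchor, link and rare atoms contribute to the sum of squares the quantity
\[
Q(w,y,u)=N_0(1-w/H)^2+\sum_jM_j\langle s_j,y\rangle^2+\sum_{i\ge1}N_i\big(w+\sqrt m(y_i+u_i)\big)^2 .
\]

\begin{lem}\label{lem.reduced}
On a regular sample, $Q(\cdot,\cdot,0)$ has a unique minimiser $(w^*,y^*)$. It satisfies $0.99H\le w^*\le H$ and $\sqrt m\,|y^*|_2\le w^*/2$. In particular, $r_i:=w^*+\sqrt m\,y_i^*\in[H/3,3H/2]$ for every $i$.
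\end{lem}

\begin{proof}
The link term is at least $n|y|_2^2/16$, so $Q(\cdot,\cdot,0)$ is strongly convex. Minimising over $y$ leaves $N_0(1-w/H)^2+\kappa w^2$, where $0\le\kappa\le\sum_{i\ge1}N_i\le n\lambda^2$. Hence $w^*=H/(1+\kappa H^2/N_0)$, and $\kappa H^2/N_0\le16/10^4$. Next, $Q(w^*,y^*,0)\le Q(w^*,0,0)$ gives
\[
\frac n{16}|y^*|_2^2\le2w^*\sqrt m\sum_{i\ge1}N_i|y_i^*|\le2w^*m(\log n)\,|y^*|_2 .
\]
Therefore $\sqrt m\,|y^*|_2\le32w^*m^{3/2}(\log n)/n\le w^*/2$, by \eqref{eq.m}.
\end{proof}

The last line is the source of the exponent $2/3$. The observed rare atoms pull on $y$, and this displacement costs $\ell_1$ mass of order $Bm^{3/2}/n$ out of a budget of order $B$.

\begin{lem}\label{lem.limit}
Fix a regular sample of size $k$, viewed as a list of atom names. Let $\beta_\epsilon$ be any Lasso minimiser under $P_{\zeta,\epsilon}$. Every limit point of $\beta_\epsilon$ as $\epsilon\downarrow0$ satisfies \eqref{eq.constraints} and
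\[
\sigma=\sigma^*:=1-\frac1{8\hat p},\qquad(w,y)=(w^*,y^*),\qquad u_i=\frac Hm\,\mathbf 1\{\zeta=1,\ k=n,\ N_i=0\}.
\]
\end{lem}

\begin{proof}
Let $F_\epsilon$ be the Lasso objective. We first describe the minimisers of $F_0$.

At $(w^*,y^*,0)$, the gradient of $Q/k$ vanishes in $(w,y)$. In $u_i$ it equals $\phi_i=2\sqrt mN_ir_i/k$. By Lemma~\ref{lem.reduced} and \eqref{eq.m}, we have $0\le\phi_i\le3n\lambda^2H/k<\lambda$, and $\phi_i>0$ exactly when $N_i>0$. Use the convexity of $Q$ and the identity $\lambda|\beta|_1=\sigma/4+2\lambda\sum_l(\beta_l)_-$. Dropping the equation atoms, we get
\[
F_0(\beta)\ge\Big[\hat p(1-\sigma)^2+\frac\sigma4\Big]+\Big[\sum_i\phi_iu_i+2\lambda\sum_l(\beta_l)_-\Big]+\frac{Q(w^*,y^*,0)}k .
\]
The first bracket is smallest exactly at $\sigma=\sigma^*$. The second is nonnegative, and it vanishes exactly when $\beta\ge0$ and $N_iu_i=0$ for all $i$. Hence the minimisers of $F_0$ form the set
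\[
\mathcal F=\big\{\beta\ge0:\ \sigma=\sigma^*,\ \eqref{eq.constraints}\text{ holds},\ N_iu_i=0\text{ for all }i,\ (w,y)=(w^*,y^*)\big\},
\]
provided this set is nonempty.

To exhibit points of $\mathcal F$, note that $\sigma^*\in\T_k$, and let $\pi$ be the unit mass at $\sigma^*$. Take any $u$ with $N_iu_i=0$ and $0\le u_i\le(H/m)\mathbf 1\{k=n\}$, and define $u'$ by \eqref{eq.constraints}. Set $w=w^*$, and let $b^\pm$ be the positive and negative parts of $U(y^*+u)$. The total mass used is at most
\[
w^*+1+H+\sqrt m\,|y^*+u|_2\le4.5H<17H\le\frac{\sigma^*}{4\lambda}.
\]
Adding equal amounts to $b_1^+$ and $b_1^-$ achieves $\sigma=\sigma^*$. So $\mathcal F$ contains a point with this $\pi$ and this $u$.

On the ball $|\beta|_1\le B$ we have $F_\epsilon=F_0+\epsilon F'+O(\epsilon^2)$ uniformly, where $F'=2\hat p(1-\sigma)\Gamma_\zeta$. Limit points of $\beta_\epsilon$ therefore belong to $\mathcal F$. For $\beta\in\mathcal F$, the inequalities $F_\epsilon(\beta_\epsilon)\le F_\epsilon(\beta)$ and $F_0(\beta_\epsilon)\ge F_0(\beta)$ give $F'(\beta_\epsilon)\le F'(\beta)+O(\epsilon)$. Since $F'=\Gamma_\zeta/4$ on $\mathcal F$, the limit points minimise $\Gamma_\zeta$ over $\mathcal F$.

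On $\mathcal F$, the vector $\pi$ is a probability distribution with mean $\sigma^*$, so
\[
\Gamma_\zeta=M(\sigma^*)^2+M\sum_t\pi_t(t-\sigma^*)^2-\zeta\sum_iu_i .
\]
If $\zeta=-1$ or $k=n$, the last two terms attain their minima simultaneously, at $\pi_{\sigma^*}=1$ and the announced $u$. If $\zeta=1$ and $k=n-1$, then $\sigma^*\notin\T_n$, and so $\sum_iu_i\le H(1-\pi_{\sigma^*})$. The choice of $M$ then forces $\pi_{\sigma^*}=1$ and $u=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Couple $P_{1,\epsilon}$ and $P_{-1,\epsilon}$ by drawing the same atom names. Let $V_1$ and $V_{-1}$ be the two values of $V$.

Suppose that $\D$ and $\tau_n(\D)$ are regular. By Lemma~\ref{lem.limit}, $V_1-V_{-1}\to0$ as $\epsilon\downarrow0$, unless $Z$ is a rare atom $i$ absent from $\D$. In that case
\[
V_1-V_{-1}\longrightarrow\Big(r_i+\frac H{\sqrt m}\Big)^2-r_i^2\ge\frac{2H^2}{3\sqrt m}.
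\]
This case has probability at least $\frac mn\big((1-1/n)^n-2n^{-2}\big)\ge m/(4n)$. There are finitely many configurations, and $|V_{\pm1}|\le4B^2$. Hence
\begin{align*}
\liminf_{\epsilon\downarrow0}\big(\norm{V_1}_q+\norm{V_{-1}}_q\big)&\ge\frac{2H^2}{3\sqrt m}\Big(\frac m{4n}\Big)^{1/q},\\
\liminf_{\epsilon\downarrow0}\big(|\E V_1|+|\E V_{-1}|\big)&\ge\frac{H^2\sqrt m}{6n}-\frac{16B^2}{n^2}.
\end{align*}
For $q\ge2$, take $m=1$. For $q<2$ and for the bias, take the largest power of $4$ allowed by \eqref{eq.m}. It is at least $m_\star/(64\log n)$.
\end{proof}

Non-uniqueness plays no role here. For fixed small $\epsilon$, the set of minimisers is upper semicontinuous in the data. We may therefore spread each covariate vector uniformly over a small cube inside $[-1,1]^d$ and keep the bounds. The Lasso solution is then almost surely unique \citep{T13}.

\section{The matching upper bound}\label{sec.upper}

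From now on $L=\log n$ and $n\ge n_0(a,\delta)$, and we may assume $\delta\le1/4$. The constants $c,C>0$ depend only on $a$. We write $Ph$ for the mean of a function $h$, and $P_n$, $P_{n-1}$ for the empirical measures of $\D$ and $\tau_n(\D)$.

The change in the Lasso fit is small on the sample, and we must show that it is also small elsewhere. It is a combination of active features, and these nearly tie for the largest correlation with the residual. We begin by showing that such ties are very restrictive.

\subsection{Near-maximisers of an empirical process}

Call an element $h$ of a finite class $T$ \emph{$\eta$-maximal} if $nP_nh\ge\max_{h'\in T}nP_nh'-\eta$. The next lemma pushes the sample towards a near-maximiser by a change of measure. This is in the spirit of Nazarov's bound on the Gaussian perimeter of convex sets \citep{N03} and of the isolation lemma of \citet{MVV87}. Here we need a version for arbitrary bounded data that controls exponentially many ties.

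\begin{lem}\label{lem.isolation}
Let $N\ge1$, $K\ge2$ and $\Delta>0$. Let $T$ be a class of at most $e^N$ functions, each satisfying
\[
nPh^2\le\Delta^2,\qquad\norm{h}_\infty\le\frac{\Delta}{K^7\sqrt N}.
\]
Let $\eta\le\Delta\sqrt N/K^4$. Then the $\eta$-maximal elements of $T$ can be covered by $\mathcal M$ balls of radius $\Delta/K$ for the seminorm $\sqrt{n\operatorname{Var}_Ph}$, where $\E\mathcal M\le4e^{306N/K}$.
\end{lem}

\begin{proof}
Rescale so that $\Delta=\sqrt N$. In this proof, write $\langle h,g\rangle=n\operatorname{Cov}_P(h,g)$ and $|h|^2=\langle h,h\rangle$. Let $T_\eta$ be the set of $\eta$-maximal elements. Let $\mathcal M$ be the largest size of a subset of $T_\eta$ whose pairwise distances exceed $\sqrt N/K$.

For $h\in T$, define a probability distribution on $T$ by $\mu_h(g)\propto e^{-8K^2|h-g|^2}$. For a suitable deterministic function $\Lambda$,
\[
\log\mu_h(g)=16K^2\langle h,g\rangle-8K^2|g|^2-\Lambda(h).
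\]
The normalising sum is at least $1$. So the points at distance more than $\sqrt N/(2K)$ from $h$ have $\mu_h$-mass at most $e^Ne^{-2N}\le1/2$. The balls of that radius around separated points are disjoint, and hence
\begin{equation}\label{eq.packing}
\mathcal M\le2\sum_{g\in T}\max_{h\in T_\eta}\mu_h(g).
\end{equation}

Fix $g\in T$. Put $\theta_g=(g-Pg)/K$ and $p=2K^{-8}$, so that $|\theta_g|\le p$. Form a sample $\D'$ by replacing each $Z_i$, independently with probability $p$, by a fresh draw from $(1+\theta_g/p)P$. Then $\D'$ is an i.i.d.\ sample from $(1+\theta_g)P$. Let $P_n'$ be its empirical measure.

For $h\in T$, the variables $h(Z_i')-h(Z_i)$ are independent. They have mean $\langle h,g\rangle/(nK)$, second moment at most $6pN/n$, and absolute value at most $2K^{-7}$. By Bernstein's inequality, with probability at least $1-2e^{-2N}$,
\begin{equation}\label{eq.shift}
\max_{h\in T}\Big|nP_n'h-nP_nh-\frac{\langle h,g\rangle}K\Big|\le6N\sqrt p+\frac{4N}{K^7}\le\frac{9N}{K^4}.
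\end{equation}
Let $h_*(\D')$ maximise $nP_n'h-\Lambda(h)/(16K^3)$ over $T$. The map $h_*$ does not depend on $g$. On the event \eqref{eq.shift}, every $h\in T_\eta$ satisfies
\[
\log\mu_h(g)-\log\mu_{h_*(\D')}(g)\le16K^3\Big(\eta+\frac{18N}{K^4}\Big)\le\frac{304N}K .
\]
The law of $\D'$ has density at most $e^{nP_n\theta_g}$ with respect to that of $\D$. Therefore
\[
\E\max_{h\in T_\eta}\mu_h(g)\le e^{304N/K}\,\E\big[e^{nP_n\theta_g}\mu_{h_*(\D)}(g)\big]+2e^{-2N}.
\]

Now sum over $g$. Since $\mu_{h_*(\D)}$ is a probability distribution, the expectations on the right add up to at most
\[
\E\max_ge^{nP_n\theta_g}\le\Big(\sum_g\E e^{n(P_n-P)g}\Big)^{1/K}\le e^{2N/K}.
\]
The last step uses $e^t\le1+t+t^2$ for $|t|\le1$. The claim follows from \eqref{eq.packing}.
\end{proof}

For the rest of this subsection and in Appendix~\ref{sec.app}, $P$ is supported on at most $n^4$ points, and $\norm{\cdot}_\infty$ is the maximum over this support. We fix a family $(\varphi_k)$ of at most $3n^a$ functions bounded by $1$, and use the following notation.
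\begin{itemize}
\item $\norm{h}_*^2=n(P+P_n)h^2$, a random Hilbert norm.
\item $\Hull(E)=\{\sum_{k\in E}v_k\varphi_k:|v|_1\le1\}$, for an index set $E$.
\item $\G_s$, for an integer $1\le s\le n^2$, is the set of combinations of at most $2s$ of the $\varphi_k$ with coefficients in $n^{-4}\Z\cap[-4,4]$. Thus $\log|\G_s|\le CsL$.
\item An index set $I$ \emph{$\rho$-spans} $k$ if $\norm{\varphi_k-\sum_{l\in I}c_l\varphi_l}_*\le\rho$ for some coefficients with $\sum_lc_l^2\le1$. It $\rho$-spans $E$ if it $\rho$-spans every $k\in E$.
\end{itemize}

\begin{prop}\label{prop.ties}
Let $1\le x\le n$, and let $E$ be the set of indices of the $\sqrt x$-maximal elements of $(\varphi_k)$. With probability at least $1-e^{-x}$:
\begin{enumerate}
\item[(i)] some set of at most $n^\delta x$ indices $(n^\delta\sqrt x)$-spans $E$;
\item[(ii)] every $h\in\Hull(E)$ satisfies $P|h|\le24P_n|h|+\sqrt x\,(Ph^2+n^{\delta-1})$.
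\end{enumerate}
\end{prop}

\begin{proof}
Call a sequence in $E$ \emph{$\rho$-free} if no term is $\rho$-spanned by its predecessors. A maximal $\rho$-free sequence $\rho$-spans $E$. Put
\[
K=n^{\delta/23},\qquad\rho_j=\sqrt{2n}\,K^{-j},\qquad r_j=\lceil x\rceil\lceil L^3\rceil^j .
\]
Let $J$ be the largest $j\ge0$ with $\rho_j\ge K^{21}\sqrt x$, or $J=0$ if there is none. Then $\rho_J\le K^{22}\sqrt x$. Also $J\le C/\delta$, and so $r_JL^2\le Kx$.

We show by induction on $j\le J$ that, outside events of small probability, there is no $\rho_j$-free sequence of length $r_j$. This holds for $j=0$, because $\norm{\varphi_k}_*\le\sqrt{2n}$. Fix $1\le j\le J$, and write $\rho=\rho_j$, $r=r_j$ and $s=r_{j-1}$.

\medskip\noindent\emph{Step 1: covering the near-maximal averages.}
For $0\le t\le r$, let $\mathcal H_t$ consist of all functions $(\varphi_{k_1}+\dots+\varphi_{k_t})/r$. Together these classes have at most $e^N$ elements, where $r\le N=CrL\le Kx$.

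Partition $[-1,1]$ into $2n$ intervals of length $1/n$. A \emph{cell} is a nonempty set of the form
\[
\Big\{h\in\mathcal H_t:\ \norm{h-g}_\infty\le C_0\sqrt{L/s},\quad nP(h-g')^2\le\frac{4K^2\rho^2}s,\quad Ph\in\mathcal I\Big\},
\]
where $g,g'\in\G_s$, $\mathcal I$ is one of the intervals, and $C_0$ is the constant of Lemma~\ref{lem.maurey}. The cells are deterministic, and there are at most $e^{CsL}$ of them.

Since $r/s=\lceil L^3\rceil$, any difference $h$ of two elements of a cell satisfies
\[
\norm{h}_\infty\le K/\sqrt r,\qquad\sqrt{nPh^2}\le\Delta:=K^2\rho/\sqrt r .
\]
Translate each cell by one of its elements. Then Lemma~\ref{lem.isolation} applies with $K^3$ in place of $K$ and $\eta=\sqrt x$, because $\rho\ge K^{21}\sqrt x\ge K^{20}\sqrt N$. Moreover $306N/K^3\le s$. By Markov's inequality, with probability at least $1-e^{-sL}$, the $\sqrt x$-maximal elements of all the cells can be divided into at most $e^{CsL}$ groups with the following property. Any $h,h'$ in one group lie in a common cell and satisfy
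\[
nP(h-h')^2\le\frac{4\rho^2}{K^2r}+\frac1n .
\]
By Chernoff's inequality, with probability at least $1-e^{-N}$, all pairs $h,h'$ lying in a common cell satisfy
\[
nP_n(h-h')^2\le2nP(h-h')^2+3NK^2/r .
\]
On these two events, every group has $\norm{\cdot}_*$-diameter at most $C\rho/(K\sqrt r)$.

\medskip\noindent\emph{Step 2: a free sequence needs too many groups.}
Work on the two events above, and assume the induction hypothesis. Then fewer than $s$ indices $K\rho$-span $E$. Suppose that $k_1,\dots,k_r$ is $\rho$-free, and define $\Phi\chi=\sum_i\chi_i\varphi_{k_i}$ for $\chi\in\R^r$.

Let $\chi\in\{0,1\}^r$ and $t=\sum_i\chi_i$. The function $\Phi\chi/r$ lies in $\Hull(E)$ and is $\sqrt x$-maximal in $\mathcal H_t$. By Lemma~\ref{lem.maurey} it lies in a cell contained in $\mathcal H_t$. Hence it belongs to one of the groups.

We now use a standard determinant argument. Consider the vectors $(e_i,\varphi_{k_i}/\rho)$, where $(e_i)$ is the canonical basis of $\R^r$ and the second component carries the norm $\norm{\cdot}_*$. The squared distance from the $i$th vector to the span of its predecessors is
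\[
1+\min_{(c_l)}\Big\{\sum_{l<i}c_l^2+\rho^{-2}\Big\Vert\varphi_{k_i}-\sum_{l<i}c_l\varphi_{k_l}\Big\Vert_*^2\Big\}\ge2 .
\]
Their Gram determinant $\det(I_r+\rho^{-2}\Phi^*\Phi)$ is therefore at least $2^r$. Each singular value of $\Phi$ is at most $\sqrt{2nr}$, so it contributes at most $CL$ to the logarithm of this determinant. Those below $\rho/2$ contribute at most $1/4$ each. Hence $r'\ge cr/L$ singular values are at least $\rho/2$.

Let $\Pi$ be the projection of $\R^r$ onto the corresponding singular vectors. If $\Phi\chi/r$ and $\Phi\chi'/r$ are in the same group, then
\[
|\Pi(\chi-\chi')|_2\le\frac2\rho\norm{\Phi(\chi-\chi')}_*\le\frac{C\sqrt r}K\le\frac{\sqrt{r'}}4 .
\]
By Lemma~\ref{lem.smallball}, one group accounts for a fraction at most $Ce^{-cr/L}\le Ce^{-csL^2}$ of $\{0,1\}^r$. There are only $e^{CsL}$ groups, which is a contradiction.

The induction thus succeeds with probability at least $1-2Je^{-xL}\ge1-e^{-x}/2$. In that case at most $Kx$ indices $\bar\rho$-span $E$, where $\bar\rho=K^{22}\sqrt x$. This proves (i).

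\medskip\noindent\emph{Step 3: proof of (ii).}
Consider the levels $\alpha=2^{-i}/\sqrt x$, $i\ge0$, that are at least $1/n$. For each level put $s_\alpha=\lceil\bar\rho/\alpha\rceil$, so that $Kx\le s_\alpha\le n^2$. With probability at least $1-e^{-x}/2$, the conclusion of Lemma~\ref{lem.level} holds for all the pairs $(s_\alpha,\alpha)$.

Let $h\in\Hull(E)$. Lemma~\ref{lem.maurey} and Chebyshev's inequality give $g\in\G_{s_\alpha}$ with
\[
(P+P_n)(|h-g|>\alpha)\le\frac{4\bar\rho^2}{ns_\alpha\alpha^2}\le\frac{4s_\alpha}n .
\]
Consequently $P(|h|>3\alpha)\le2P_n(|h|>\alpha)+Cs_\alpha L/n$. Summing over the levels,
\[
P|h|\le\frac6n+\sum_\alpha6\alpha P(|h|>3\alpha)+P\big[|h|\mathbf 1\{|h|>6/\sqrt x\}\big]
\le24P_n|h|+\frac{C\bar\rho L^2}n+\sqrt x\,Ph^2 .
\]
Finally, $C\bar\rho L^2\le n^\delta\sqrt x$.
\end{proof}

\subsection{Application to the Lasso}

Write $\bh=\A_\lambda(\D)$, $\bt=\A_\lambda(\tau_n(\D))$ and $v=\bh-\bt$. Put $\ell^\lambda_\beta=\ell_\beta+\lambda|\beta|_1$ and
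\[
G=\ell^\lambda_{\bt}(Z_n)-\ell^\lambda_{\bh}(Z_n).
\]
We write $X^k$ for the $k$th coordinate of $X$. Two further lemmas are needed. The first controls $v$ on the sample.

\begin{lem}\label{lem.insample}
We have $nP_nf_v^2\le nP_n(\ell^\lambda_{\bt}-\ell^\lambda_{\bh})\le G\le5B^2$ and $\E G\le CB^2\sqrt{L/n}$.
\end{lem}

\begin{proof}
The first inequality follows from the optimality condition for $\bh$. The second holds because $\bt$ minimises $P_{n-1}\ell^\lambda_\beta$. The third follows from $|\bt|_1\le B$. By symmetry,
\[
\E\ell^\lambda_{\bh}(Z_n)=\E P_{n-1}\ell^\lambda_{\bh}\ge\E P_{n-1}\ell^\lambda_{\bt},
\]
so $\E G\le\E(P-P_{n-1})\ell_{\bt}$. Expand the square, and apply Hoeffding's inequality to the products of two coordinates of $(X,Y)$. For $k\in\{n-1,n\}$ this gives
\begin{equation}\label{eq.unif}
\E\sup_{|\beta|_1\le B}|(P-P_k)\ell_\beta|\le CB^2\sqrt{L/n},
\end{equation}
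which completes the proof.
\end{proof}

The second lemma replaces $\bh$ by an element of a small deterministic set. It is a form of the duality gap bound for the Frank--Wolfe method \citep{C10}.

\begin{lem}\label{lem.FW}
For every integer $s\ge1$, there is $b\in\mathcal B_s:=\{b\in(B/s)\Z^d:|b|_1\le2B\}$ such that
\[
P_nf_{\bh-b}^2\le B^2/s,\qquad\max_k|P_n(X^kf_{\bh-b})|\le B/s .
\]
\end{lem}

\begin{proof}
Average $s$ independent random vectors with values in $\{0,\pm Be_1,\dots,\pm Be_d\}$ and mean $\bh$. Some realisation $b$ satisfies the first inequality. If the second fails at $k$, a change of $\pm B/s$ in $b_k$ lowers $P_nf_{\bh-b}^2$ by more than $B^2/s^2$. This can happen at most $s$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
We have $|V|\le4B^2$, and $\delta$ is arbitrary. By H\"older's inequality it is therefore enough to prove
\begin{equation}\label{eq.three}
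\S_2\le\frac{CL^{3/2}B^2}{\sqrt n},\qquad\S_1\le\frac{CL^3B}{\sqrt n},\qquad\S_1\le B^2n^{2\delta-2/3}.
\end{equation}
We may assume that $P$ is supported on at most $n^4$ points. Indeed, draw $n^4$ points from $P$, and then draw $n+1$ points from their empirical measure. The resulting law is within $n^{-2}$ of $P^{\otimes(n+1)}$ in total variation, which is negligible in \eqref{eq.three}.

Put $\xi_\beta=Y-f_\beta(X)$ and $W=|\ell_{\bh}-\ell_{\bt}|=|f_v|\,|2\xi_{\bh}+f_v|$, so that $\S_q^q=\E PW^q$. Apply Lemma~\ref{lem.rip} to the functions $X^1,\dots,X^d,Y$. We work on its event, whose complement has probability at most $n^{-2}$. By Lemma~\ref{lem.insample}, $P_n\xi_{\bh}^2\le1$ and $B^2\le n$,
\begin{equation}\label{eq.L2}
Pf_v^2\le CB^2L^3/n,\qquad P\xi_{\bh}^2\le CL^3 .
\end{equation}
Hence $PW^2\le16B^2Pf_v^2\le CB^4L^3/n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.crude}
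PW\le CL^3B/\sqrt n .
\end{equation}
This proves the first two bounds in \eqref{eq.three}.

For the third, Lemma~\ref{lem.insample} gives $\P(G>B^2n^{-1/3})\le C\sqrt L\,n^{-1/6}$. By \eqref{eq.crude}, this event contributes at most $CL^4Bn^{-2/3}$ to $\S_1$. We may thus assume $G\le B^2n^{-1/3}$, so that
\begin{equation}\label{eq.small}
(P_nf_v^2)^{1/2}\le Bn^{-2/3}.
\end{equation}

Take $s=\lceil n^{2/3}\rceil$ and $x=n^{2/3}L^2$. For each $b\in\mathcal B_s$, the $2d$ functions $\pm\xi_bX^k/(3B)$ are bounded by $1$. Since $|\mathcal B_s|\le(2d+1)^{2s}$, the conclusion of Proposition~\ref{prop.ties} holds for all these families at once, outside an event of probability at most $n^{-2}$. Now choose $b$ as in Lemma~\ref{lem.FW}.

The optimality conditions give $|P_n(\xi_{\bh}X^k)|\le\lambda/2$, with equality if $\bh_k\ne0$. They also give $|P_{n-1}(\xi_{\bt}X^k)|=\lambda/2$ if $\bt_k\ne0$. By \eqref{eq.small},
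\[
|P_{n-1}(\xi_{\bt}X^k)-P_n(\xi_{\bh}X^k)|\le4B/n+Bn^{-2/3}.
\]
Therefore
\[
\max_k|P_n(\xi_bX^k)|\le\frac\lambda2+Bn^{-2/3},\qquad|P_n(\xi_bX^k)|\ge\frac\lambda2-6Bn^{-2/3}\quad\text{if }v_k\ne0 .
\]
As $7n^{1/3}/3\le\sqrt x$, one of the functions $\pm\xi_bX^k/(3B)$ is $\sqrt x$-maximal whenever $v_k\neq0$. It follows that $h=\xi_bf_v/(6B^2)$ lies in $\Hull(E)$.

We have $|h|\le|f_v|/(2B)$. Proposition~\ref{prop.ties}(ii), \eqref{eq.L2} and \eqref{eq.small} then give $P|h|\le CLn^{\delta-2/3}$. Lemmas~\ref{lem.FW} and~\ref{lem.rip} give $Pf_{\bh-b}^2\le CB^2n^{-2/3}$. We conclude that
\[
PW\le12B^2P|h|+2P|f_{\bh-b}f_v|+Pf_v^2\le CB^2\big(Ln^{\delta-2/3}+L^{3/2}n^{-5/6}+L^3n^{-1}\big).
\]
This proves the third bound in \eqref{eq.three}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.loo}(ii)]
By Lemma~\ref{lem.insample} and $W\le4B|f_v|$,
\[
\lambda\big||\bt|_1-|\bh|_1\big|\le G/n+P_nW\le CB^2/\sqrt n .
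\]
By symmetry,
\[
\E|\Rh_1-P_n\ell_{\bh}|\le\E|\ell_{\bt}(Z_n)-\ell_{\bh}(Z_n)|\le\E G+CB^2/\sqrt n .
\]
Lemma~\ref{lem.insample} bounds $\E G$, and \eqref{eq.unif} bounds $\E|P_n\ell_{\bh}-\L_P(\bh)|$.
\end{proof}

\section{Perspectives}\label{sec.persp}

We have determined the worst-case exponents of the $L^q$ stability of the Lasso, and of the bias of its LoO estimator, in the high-dimensional regime. The factors $n^{o(1)}$ remain undetermined. As is usual for worst-case bounds, our hard distribution depends on $n$ and $\lambda$. The rates under a single fixed distribution, or in fixed dimension, are separate questions.

Our results rule out exponential bounds for the Lasso obtained from the worst-case coefficients $\S_q$ and Markov's inequality. They do not rule out exponential bounds obtained in other ways. In our example the instability sits on rare test points, so a notion of stability that first averages over the test point may behave better.

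\appendix
\section{Technical results}\label{sec.app}

The first three lemmas use the setting introduced before Proposition~\ref{prop.ties}. The first is Maurey's empirical method \citep{P81}.

\begin{lem}\label{lem.maurey}
Let $1\le s\le n^2$ and $h\in\Hull(E)$. There is $g\in\G_s$ with $\norm{h-g}_\infty\le C_0\sqrt{L/s}$. If moreover a set $I$ of at most $s$ indices $\rho$-spans $E$, with $\rho\ge1$, then there is $g'\in\G_s$ with $\norm{h-g'}_*\le2\rho/\sqrt s$.
\end{lem}

\begin{proof}
Write $h=\sum_{k\in E}v_k\varphi_k$. Let $v'$ be the average of $s$ independent random vectors with values in $\{0\}\cup\{\pm e_k:k\in E\}$ and mean $v$. Apply Hoeffding's inequality at each of the at most $n^4$ support points. It shows that $\norm{h-\sum_kv_k'\varphi_k}_\infty\le C\sqrt{L/s}$ for some realisation.

For the second claim, write $\varphi_k=\sum_{l\in I}c_{kl}\varphi_l+\psi_k$ with $|c_{kl}|\le1$ and $\norm{\psi_k}_*\le\rho$. For some realisation, $\psi=\sum_k(v_k-v_k')\psi_k$ satisfies $\norm{\psi}_*\le\rho/\sqrt s$. The function
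\[
h-\psi=\sum_kv_k'\varphi_k+\sum_{l\in I}\Big(\sum_k(v_k-v_k')c_{kl}\Big)\varphi_l
\]
has at most $2s$ terms, with coefficients in $[-3,3]$.

In both cases, rounding the coefficients adds an error of at most $2n^{-2}$ in $\norm{\cdot}_\infty$. This is at most $1/n\le\rho/\sqrt s$ in $\norm{\cdot}_*$.
\end{proof}

\begin{lem}\label{lem.level}
Fix $1\le s\le n^2$ and $\alpha>0$. With probability at least $1-e^{-3sL}$, every $g\in\G_s$ satisfies $P(|g|>2\alpha)\le2P_n(|g|>2\alpha)+CsL/n$.
\end{lem}

\begin{proof}
Combine the Chernoff bound $\P\big(P_n(A)<P(A)/2\big)\le e^{-nP(A)/8}$ with a union bound over $\G_s$.
\end{proof}

Estimates of the following kind are well known; see \citet{SST10}.

\begin{lem}\label{lem.rip}
With probability at least $1-n^{-2}$, every $h=\sum_kv_k\varphi_k$ with $|v|_1\le1$ satisfies $Ph^2\le C(P_nh^2+L^3/n)$.
\end{lem}

\begin{proof}
For each dyadic $\alpha\in[n^{-1/2},1]$, take $s=\lceil C_0^2L/\alpha^2\rceil$. Lemmas~\ref{lem.maurey} and~\ref{lem.level} give
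\[
P(|h|>3\alpha)\le2P_n(|h|>\alpha)+\frac{CL^2}{n\alpha^2}.
\]
Multiply by $36\alpha^2$ and sum over $\alpha$. The values $|h|\le6/\sqrt n$ contribute at most $36/n$.
\end{proof}

\begin{lem}\label{lem.smallball}
Let $\Pi$ be an orthogonal projection of $\R^r$ with rank $r'$, and let $\chi$ be uniform on $\{0,1\}^r$. For every $\chi'\in\R^r$, we have $\P\big(|\Pi(\chi-\chi')|_2\le\sqrt{r'}/4\big)\le Ce^{-cr'}$.
\end{lem}

\begin{proof}
The function $F(\chi)=|\Pi(\chi-\chi')|_2$ is convex and $1$-Lipschitz. Talagrand's inequality \citep[Theorem~7.12]{BLM13} gives $\P(|F-\operatorname{med}F|>t)\le4e^{-t^2/4}$. Since $\E F^2\ge r'/4$, it follows that $\operatorname{med}F\ge\sqrt{r'}/2-4$. A second use of the same inequality gives the claim.
\end{proof}

\end{document}
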